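# Backward uniqueness before the settling time for finite-time consensus with fixed topologies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether two trajectories of the finite-time consensus protocol $\dot x_i=k_i\,\mathrm{sig}\big(\sum_j a_{ij}(x_j-x_i)\big)^\alpha$, $0<\alpha<1$, can merge before consensus is reached. For $n\ge4$ agents we find two sharp thresholds. First, take any strongly connected weighted digraph other than a directed cycle. For almost all gains $k_i$, a nonempty open set of initial states merges early if $\alpha<1/2$, and only a null set does if $\alpha>1/2$. Second, on the complete digraph, early merging is absent altogether for almost all weights if and only if $\alpha>(n-3)/(n-2)$. Up to this value, every strongly connected digraph other than a directed cycle has a nonempty open set of weights for which the early merging states have Hausdorff dimension at least $n+2-\lceil 1/(1-\alpha)\rceil$. On the complete digraph this is also an upper bound for almost all weights.

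## 1. Introduction

A consensus protocol is a local feedback rule that drives a network of agents to a common value. The linear protocol [1] does so asymptotically, and its flow is invertible at all times. Finite-time protocols give up this invertibility, since many initial states arrive at exactly the same final state.

Discontinuous finite-time protocols were studied in [2], and continuous fractional-power protocols in [3, 4]. Shang [5] gave general criteria under which $u_i=f_i\big(\sum_ja_{ij}(x_j-x_i)\big)$ reaches consensus in finite time on a digraph with a spanning tree. Later work treats switching graphs with unknown dynamics [6] and vector states [7]. The local errors of the fractional-power protocol obey a fast diffusion equation on the graph, and extinction estimates for such equations are given in [8].

Remark 3 of [5] observes that arrival at consensus destroys uniqueness in backward time; see also [9]. We ask whether this is the only place where it is lost. The vector field fails to be Lipschitz whenever a single agent has zero local error. A perturbation might therefore be erased completely while the network is still far from agreement. We call this *early merging*. Where it does not occur, the settling time is a lower bound on the time needed to erase any perturbation.

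We study the protocol of [5, Example 1] with a common exponent $\alpha$ and no linear term, on strongly connected digraphs. Directed cycles never merge early. For all other such graphs with $n\ge4$ agents we prove the following.

* For any weights and almost all gains, the early merging states contain an open set if $\alpha<1/2$, and have dimension at most $n-1$ if $\alpha>1/2$ (Theorem 1).
* If $\alpha\le(n-3)/(n-2)$, their dimension is at least $n+2-\lceil1/(1-\alpha)\rceil$ for an open set of weights (Theorem 2).
* On the complete digraph, neither this range of $\alpha$ nor this dimension can be improved (Theorem 3).

We know of no earlier treatment of this question. General uniqueness results do not settle it. Transversality criteria such as [10] do not cover trajectories tangent to the non-Lipschitz hyperplanes, and the theory of [11] requires a bound on the divergence that fails here. We borrow the idea of showing that almost all trajectories avoid a thin set, used in [12] for measure-preserving flows. Our count of conditions on expansion coefficients is modelled on generic observability arguments [13, 14].

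Section 2 formulates the problem, and Section 3 contains the results and proofs. Section 4 gives two examples, and Section 5 concludes.

## 2. Problem formulation

Let $\mathcal A=(a_{ij})$ be a nonnegative $n\times n$ matrix with zero diagonal, where $n\ge2$. If $a_{ij}>0$, the digraph $\mathcal G(\mathcal A)$ has an arc from $j$ to $i$, and $j$ is a *neighbor* of $i$. Put $d_i=\sum_ja_{ij}$ and $L=\mathrm{diag}(d_i)-\mathcal A$.

**Throughout, $\mathcal G(\mathcal A)$ is strongly connected.** It is standard that $\ker L=\mathrm{span}\{\mathbf 1\}$, that $\omega^TL=0$ for a positive vector $\omega$, and that all proper principal submatrices of $L$ are invertible. Unless the graph is a directed cycle, some agent has at least two neighbors. We write $\|\cdot\|$ for the $l^\infty$-norm and $\dim$ for Hausdorff dimension, with $\dim\emptyset=-\infty$.

Let $\mathrm{sig}(z)^\alpha=\mathrm{sign}(z)|z|^\alpha$. Given gains $k_i>0$ and $0<\alpha<1$, consider
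$$
\dot x_i=u_i,\qquad u_i=k_i\,\mathrm{sig}(y_i)^\alpha,\qquad y=-Lx. \tag{1}
$$
Solutions extend to all real times, since the right side is continuous and grows sublinearly. They are unique in forward time by Lemma 1 below. By [5, Claim 1], the solution with $x(0)=x^0$ reaches $\mathrm{span}\{\mathbf 1\}$ at a finite first time $T(x^0)$. The *early merging set* is
$$
\mathcal M=\{x^0:\ x(t)=\tilde x(t)\text{ for some }0<t<T(x^0)\text{ and some solution with }\tilde x(0)\ne x^0\}.
$$

We use the notation
$$
q=\frac1{1-\alpha},\qquad N=\lceil q\rceil,\qquad Z(x)=\{j:y_j=0\},\qquad K_j=\alpha k_j|y_j|^{\alpha-1}\in(0,\infty],
$$
$$
w_i=\sum_ja_{ij}u_j,\qquad g_i=-\sum_{j\notin Z(x)}a_{ij}K_j(Lu)_j .
$$
Thus $1+\alpha q=q$ and $\dot y_i=w_i-d_iu_i$. If no neighbor of $i$ lies in $Z(x)$, then $\dot w_i=g_i$. Since $\omega^Ty=0$, a non-consensus state has $|Z(x)|\le n-2$. The non-consensus states with $Z(x)=Z$ lie in a subspace of dimension $n-|Z|$.

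Two observations will be used repeatedly.

**Remark 1.** If $x(t)$ is a solution, so is $\lambda x(\lambda^{\alpha-1}t)+c\mathbf 1$ for $\lambda>0$. A set of non-consensus states invariant under all maps $x\mapsto\lambda x+c\mathbf 1$ is either empty or has dimension at least $2$.

**Remark 2.** Suppose a set of pairs (parameter, point of $\mathbb R^d$) is covered by countably many smooth manifolds of codimension at least $\rho$. Then, for almost every parameter, its slice has dimension at most $d-\rho$. This is Sard's theorem applied to the projections onto the parameter space.

## 3. Uniqueness analysis

We first establish five lemmas.

**Lemma 1.** *Let $x,\tilde x$ solve (1), and put $\Delta=x-\tilde x$ and $C_0=2\|L\|/\alpha$.*

*(i) $\|\Delta(t)\|$ is non-increasing.*

*(ii) $|\dot\Delta_j|\le C_0K_j\|\Delta\|$ whenever $y_j\neq0$, where $y_j$ and $K_j$ are evaluated along $x$.*

*(iii) If $\Delta(0)=0$, then $\|\Delta(t)\|=O(|t|^q)$.*

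**Proof.** At an index maximizing $\Delta_j$ we have $y_j\le\tilde y_j$, so $\dot\Delta_j\le0$. The minimum is treated in the same way, which gives (i). Part (ii) follows from $|\mathrm{sig}(a)^\alpha-\mathrm{sig}(b)^\alpha|\le2|a|^{\alpha-1}|a-b|$. Part (iii) follows by integrating $\|\dot\Delta\|\le C\|\Delta\|^\alpha$. $\square$

**Lemma 2.** *Let $x$ solve (1) and let $\sigma=\pm1$. For every $r<q$ there is a finite expansion*
$$
x(\sigma s)=\sum_{0\le e<r}X_es^e+O(s^r)\qquad(s\downarrow0)
$$
*whose exponents lie in the countable ring $\mathbb Z[\alpha]$.*

**Proof.** This is clear for $r=1$. Suppose it holds for some $r$, so that each $y_j$ has such an expansion. If all its terms vanish, then $u_j=O(s^{\alpha r})$. Otherwise factor out the leading term $cs^e$ and apply Taylor's formula to $(1+z)^\alpha$. This expands $u_j$ with exponents in $\mathbb Z[\alpha]$ and error $O(s^{\alpha e+r-e})=O(s^{\alpha r})$. Integration gives the assertion for $1+\alpha r$. The iterates of $r\mapsto1+\alpha r$ increase to $q$. $\square$

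Let $\xi=x(0)$. Call agent $j$ *flat* in direction $\sigma$ if $y_j(\sigma s)=O(s^r)$ for all $r<q$. In that case $x_j(\sigma s)-\xi_j=O(s^r)$ for all $r<q$ as well. For any other agent, Lemma 2 gives $0\le e_j<q$ and $c,c'\ne0$ with
$$
y_j(\sigma s)\sim cs^{e_j},\qquad x_j(\sigma s)-\xi_j\sim c's^{1+\alpha e_j}. \tag{2}
$$
Then $K_j$ has order $s^{-e_j/q}$ and is integrable on that side of $0$.

By Lemma 1(iii), the set $F^\sigma(\xi)$ of flat agents does not depend on the solution chosen through $\xi$. Clearly $F^\sigma(\xi)\subseteq Z(\xi)$. For $F\neq\emptyset$, let $\Sigma_F$ be the set of non-consensus states with $F^+(\xi)=F$ or $F^-(\xi)=F$. It has the invariance of Remark 1.

If $i\in F=F^\sigma(\xi)$, the definition of $y_i$ gives
$$
\sum_{j\notin F}a_{ij}\big(x_j(\sigma s)-\xi_j\big)=O(s^r)\qquad\text{for all }r<q.
$$
Comparing with (2), and taking the coefficients of $s$ and $s^2$, we obtain three properties of $i\in F$.

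* **(F1)** Agent $i$ cannot have exactly one neighbor outside $F$.
* **(F2)** $w_i(\xi)=0$.
* **(F3)** If $q>2$ and $F=Z(\xi)$, then $g_i(\xi)=0$.

Let $\mathcal D$ be the set of $x^0$ such that $\int_0^t\sum_jK_j=\infty$ for some $t<T(x^0)$.

**Lemma 3.** *We have $\mathcal M\subseteq\mathcal D$ and*
$$
\dim\mathcal D\le\max_{F\ne\emptyset}\big(\dim\Sigma_F+|F|+1\big).
$$

**Proof.** Lemma 1(ii) and Gronwall's inequality give
$$
\|\Delta(t)\|\ge\|\Delta(0)\|\exp\Big(-C_0\int_0^t\sum_jK_j\Big), \tag{3}
$$
which proves the inclusion.

For $x^0\in\mathcal D$, let $t_0$ be the supremum of the times up to which the integral is finite. The state $\xi=x(t_0)$ is not a consensus state, and $F^+(\xi)\cup F^-(\xi)\ne\emptyset$. If $t_0=0$, then $x^0$ itself lies in some $\Sigma_F$.

Suppose $t_0>0$. Put $F=F^-(\xi)$ if this is nonempty, and $F=F^+(\xi)$ otherwise. In both cases $K_j$ is integrable on $[0,t_0]$ for $j\notin F$. Choose a rational $t_1\in(0,t_0)$ and an integer $m\ge\|x^0\|$ such that
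$$
C_0\int_{t_1}^{t_0}K_j\le\tfrac12\quad(j\notin F),\qquad C_0\int_0^{t_1}\sum_jK_j\le m.
$$
The triples $(F,t_1,m)$ divide these initial states into countably many classes.

Take two states in one class. For $j\notin F$, Lemma 1(i) and (ii) give $|\Delta_j(t_1)|\le\|\Delta(t_0)\|+\frac12\|\Delta(t_1)\|$. Together with (3), this yields
$$
e^{-m}\|\Delta(0)\|\le\|\Delta(t_1)\|\le2\|\Delta(t_0)\|+\max_{j\in F}|\Delta_j(t_1)|.
$$
Both solutions have norm at most $m$ for $t\ge0$, so their speeds are bounded by a constant $C_m$. Hence $\|\Delta(t_0)\|\le\|\xi-\tilde\xi\|+C_m|t_0-\tilde t_0|$.

Within a class, $x^0$ is therefore a Lipschitz function of
$$
\big(\xi,\ t_0,\ (x_j(t_1))_{j\in F}\big)\in\Sigma_F\times\mathbb R^{1+|F|}.
$$
The dimension bound follows. $\square$

We next give a condition that produces merging. Suppose $Z(\xi)=\{i\}$. The *frozen system* is (1) with $k_i$ replaced by $0$, and it is smooth near $\xi$. Let $H_l(x)$ be the $l$th time derivative of $y_i$ along the frozen solution through $x$. These functions are smooth near $\xi$ and independent of $k_i$. We have $H_0=y_i$, $H_1=w_i$, and $H_2=g_i$ where $y_i=0$. Put
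$$
c_i=\Big(\frac{k_i(d_i/2)^\alpha}{2q}\Big)^q .
$$

**Lemma 4.** *Suppose $Z(\xi)=\{i\}$ and $H_0(\xi)=\dots=H_{N-1}(\xi)=0$. If $q=N$, suppose also that*
$$
|H_N(\xi)|<N!\,d_ic_i/4. \tag{4}
$$

*(i) There is $s_0>0$, locally uniform among such $\xi$, with the following property. Whenever $0<s\le s_0$ and $|z|\le c_is^q$, some solution of (1) has $x(0)=\xi$ and $x_i(-s)=\xi_i+z$.*

*(ii) Every initial state whose solution passes through $\xi$ at a positive time lies in $\mathcal M$.*

**Proof.** Let $\bar x$ be the frozen solution through $\xi$. By Taylor's formula, $|\bar y_i(-s)|\le d_ic_is^q/4$ for small $s$.

Increase $\xi_i$ by a small $\varepsilon>0$, take a backward solution $x$ of (1) from this state, and put $z(s)=x_i(-s)-\xi_i$. The equations of the other agents are Lipschitz near $\xi$, so
$$
|x_j(-s)-\bar x_j(-s)|\le C\int_0^s|z|\qquad(j\ne i).
$$
Initially $z'>0$ and $z>c_is^q$. As long as these two inequalities hold and $s\le s_0$,
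$$
-y_i(-s)\ge d_iz-\tfrac14d_iz-Cd_isz\ge\tfrac12d_iz,
$$
where $s_0$ is small and independent of $\varepsilon$. Hence
$$
z'\ge k_i(d_iz/2)^\alpha\ge2qc_is^{q-1},
$$
and both inequalities persist on $[0,s_0]$.

Letting $\varepsilon\to0$ along a subsequence gives a solution through $\xi$ with $z(s)\ge c_is^q$. Symmetrically, there is one with $z(s)\le-c_is^q$. By Kneser's theorem [15, Ch. II], the values at a fixed nearby time of all solutions of a continuous differential equation through a given point form a connected set. This proves (i).

For (ii), shift time so that these two solutions reach $\xi$ at the given positive time, and extend them back to time $0$. Their initial states differ, by forward uniqueness. At least one of them differs from the given initial state. $\square$

**Lemma 5.** *Fix $\mathcal A$, a set $Z$ with $|Z|\le n-2$, and an agent $i\in Z$ with a neighbor outside $Z$. For almost all $(k_j)_{j\notin Z}$,*
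$$
\dim\{x:Z(x)=Z,\ w_i=0\}\le n-|Z|-1,
$$
$$
\dim\{x:Z(x)=Z,\ w_i=g_i=0\}\le n-|Z|-2.
$$
*If $|Z|=n-2$, both sets are empty for almost all gains.*

**Proof.** Let $S$ be the complement of $Z$. The change of variables $(y_j,k_j)_{j\in S}\mapsto(u_j,K_j)_{j\in S}$ is a diffeomorphism of $(\mathbb R\setminus\{0\})^S\times(0,\infty)^S$, with $y_j=\alpha u_j/K_j$. The conditions $\omega^Ty=0$, $w_i=0$ and $g_i=0$ become
$$
\sum_{j\in S}\frac{\omega_ju_j}{K_j}=0,\qquad\sum_{j\in S}a_{ij}u_j=0,\qquad\sum_{j\in S}a_{ij}K_j(Lu)_j=0, \tag{5}
$$
where $u_j=0$ on $Z$. These are semialgebraic conditions.

The first two define a set of codimension at least $2$. Since $y$ determines $x$ up to one translation parameter, Remark 2 gives the first bound. If $|S|=2$, Remark 1 then shows that both sets are empty.

Let $|S|\ge3$. It remains to show that (5) has codimension at least $3$. The second equation requires at least two neighbors of $i$ in $S$. The vectors $u$ with $(Lu)_j=0$ for all these neighbors have codimension at least $2$, because the principal submatrix of $L$ on $S$ is invertible. The first equation adds one condition on $K$.

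For any other $u$, the third equation defines a hyperplane of vectors $K$. Suppose the first equation held on an open piece of it. Then the gradient $(-\omega_ju_j/K_j^2)_j$ would be parallel to a fixed vector on that piece. This confines $K$ to a ray, whereas the piece has dimension $|S|-1\ge2$. Thus the first and third equations have codimension at least $2$ in $K$, and the second adds one condition on $u$. $\square$

We can now establish the first threshold.

**Theorem 1.** *Fix any weights for which $\mathcal G(\mathcal A)$ is strongly connected.*

*(i) If the graph is a directed cycle, then $\mathcal M=\emptyset$ for all gains. If $n=3$, then $\mathcal M=\emptyset$ for almost all gains.*

*(ii) If $\alpha>1/2$, then for almost all gains $\dim\mathcal M\le n-1$, and $\mathcal M=\emptyset$ when $n=4$.*

*(iii) Let $n\ge4$, and let some agent $i$ have at least two neighbors. If $\alpha<1/2$, then $\mathcal M$ has nonempty interior for almost all gains. If $\alpha=1/2$, this holds for almost all $(k_j)_{j\ne i}$ once $k_i$ is sufficiently large.*

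**Proof.** There are three steps.

*Step 1. Parts (i) and (ii).* Let $\xi\in\Sigma_F$ and $Z=Z(\xi)$. By strong connectivity, some $i\in F$ has a neighbor outside $F$. By (F1), it has at least two. This is impossible on a directed cycle. For $n=3$ we have $Z=F=\{i\}$, which (F2) and Lemma 5 exclude for almost all gains. Lemma 3 now gives (i).

Let $\alpha>1/2$, so that $q>2$. We claim that $\dim\Sigma_F\le n-|F|-2$ for almost all gains. There are three cases.

* If $|Z|\ge|F|+2$, the subspace on which $y_j=0$ for $j\in Z$ already satisfies the bound.
* If $|Z|=|F|+1$, then $i$ has a neighbor outside $Z$. Apply (F2) and the first bound of Lemma 5.
* If $Z=F$, apply (F2), (F3) and the second bound.

Lemma 3 gives $\dim\mathcal M\le n-1$. For $n=4$, every $\Sigma_F$ is empty by Remark 1.

*Step 2. A point of tangency.* Let $i$ be as in (iii). On the hyperplane $\{y_i=0\}$, the function $w_i$ is continuous and odd. Either it vanishes identically, or it has opposite signs at two points $\pm p$. In the second case, every small translate of the segment $[-p,p]$ within the hyperplane contains a zero. In both cases
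$$
\dim\{y_i=w_i=0\}\ge n-2.
$$
For almost all $(k_j)_{j\ne i}$, each of the following parts of this set has dimension at most $n-3$:

* the consensus states, because $n\ge4$;
* the non-consensus states with $|Z(x)|\ge3$;
* the states with $|Z(x)|=2$, by Lemma 5, since $i$ has two neighbors;
* the states with $Z(x)=\{i\}$ and $g_i=0$, by Lemma 5.

Hence there is $\xi$ with $Z(\xi)=\{i\}$, $w_i(\xi)=0$ and $\gamma:=|g_i(\xi)|>0$. Neither $\xi$ nor $\gamma$ depends on $k_i$.

*Step 3. An open set reaches such points.* Here $N=2$. On a small ball about $\xi$, the derivative $\dot w_i$ has constant sign and $\gamma/2\le|\dot w_i|\le2\gamma$. The gradients of $y_i$ and $w_i$ at $\xi$ are independent, because $\nabla y_i\ne0$, $\dot y_i=0$ and $\dot w_i\neq0$ there. Thus the conditions
$$
w_i\dot w_i<0,\qquad|y_i|<(w_i/2\gamma)^2
$$
define a nonempty open set $U$ in an arbitrarily small neighborhood of $\xi$.

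A solution from $U$ reaches $w_i=0$ inside the ball, at a small time $t_0\ge|w_i(0)|/2\gamma$. Put $s=t_0-t$. Then $|y_i(0)|<t_0^2$ and $|w_i(t)|\le2\gamma s$. At a first time with $|y_i|=s^2>0$, we would have
$$
\frac{d}{dt}|y_i|\le2\gamma s-d_ik_is^{2\alpha}<-2s=\frac{d}{dt}s^2,
$$
which is impossible. The strict inequality holds for small $s$ if $\alpha<1/2$, and for large $k_i$ if $\alpha=1/2$.

Therefore $y_i(t_0)=w_i(t_0)=0$. When $\alpha=1/2$, a large $k_i$ also ensures (4), since $|H_2|\le2\gamma$ at this point. Lemma 4(ii) gives $U\subseteq\mathcal M$. $\square$

**Remark 3.** All solutions from $U$ meet an $(n-2)$-dimensional manifold within a short time. Since the forward flow is locally Lipschitz, it compresses $U$ into a set of dimension at most $n-1$ while all these solutions are still near $\xi$.

For $\alpha>1/2$, merging can still be produced by tangencies of higher order. The next result constructs them on every topology except the directed cycle.

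**Theorem 2.** *Let $\mathcal G$ be a strongly connected digraph on $n\ge4$ vertices that is not a directed cycle, and let $\alpha\le(n-3)/(n-2)$. For any gains, there is a nonempty open set of positive weights on the arcs of $\mathcal G$ for which*
$$
\dim\mathcal M\ge n+2-N.
$$

**Proof.** The assumption on $\alpha$ says that $N\le n-2$. Multiplying row $j$ of $\mathcal A$ by $\lambda$ has the same effect as multiplying $k_j$ by $\lambda^\alpha$. We may therefore choose the gains as well as the weights.

Fix an agent $i$ with at least two neighbors. We construct a state $\xi$ with $Z(\xi)=\{i\}$ at which
$$
H_0=\dots=H_{N-1}=0,\qquad\nabla H_0,\dots,\nabla H_{N-1}\text{ are independent},\qquad H_N\ne0. \tag{6}
$$

*Step 1. A model on a tree.* For $j\ne i$, let $h(j)$ be the distance from $j$ to $i$, and let $\pi(j)$ be the next vertex on a shortest path. List these vertices as $j_1,\dots,j_{n-1}$ in order of non-decreasing distance. Since $i$ has two neighbors, $h(j_{m+1})\le m$ for $m\ge1$.

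On the first $m$ vertices, consider the system
$$
\dot y_j=\sum_{l:\,\pi(l)=j}u_l-u_j,\qquad u_j=k_j\,\mathrm{sig}(y_j)^\alpha. \tag{7}
$$
In this step, $H_l$ denotes the $l$th time derivative of the output $-\sum_jy_j$. In particular, $H_1=\sum_{h(j)=1}u_j$.

We claim that for each $1\le m\le N$ there are positive gains and a point with nonzero coordinates at which $H_1,\dots,H_{m-1}$ vanish with independent gradients, while $H_0H_m\ne0$. For $m=1$, any nonzero point works.

Suppose the claim holds for some $m<N$. Add $j=j_{m+1}$ and put $r=m-h(j)$, so that $0\le r<q-1$. The new equation is $\dot y_j=-u_j$. For $\theta\ne0$ and $\lambda>0$, choose $k_j=q\lambda|\theta\lambda^{-r-1}|^{1-\alpha}$. Then
$$
y_j(t)=\theta\lambda^{-r-1}(\rho-\lambda t)^q
$$
is a solution near $t=0$, and we use $\rho$, near $1$, as the new state coordinate. We have
$$
u_j^{(l)}(0)=(-1)^lq(q-1)\cdots(q-l)\,\theta\lambda^{l-r}\rho^{q-1-l}. \tag{8}
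$$

For $1\le l<h(j)$, the function $H_l$ is unchanged. For $l\ge h(j)$, it is a smooth function of the old coordinates and of $u_j(0),\dots,u_j^{(l-h(j))}(0)$, and it equals $H_l^{\rm old}$ when these derivatives vanish. It is affine in the highest derivative. The coefficient of that derivative is the product of the positive numbers $K_p$ over the interior vertices $p$ of the path from $j$ to $i$.

By (8), as $\lambda\to\infty$ the map $(H_1,\dots,H_m)$ converges locally in $C^1$ to
$$
\big(H_1^{\rm old},\dots,H_{m-1}^{\rm old},\ H_m^{\rm old}+R\,\theta\rho^{q-1-r}\big),
$$
where $R\ne0$ depends only on the old coordinates. Choose $\theta\neq0$ so that this limit vanishes at the old point with $\rho=1$. Its differential there has rank $m$, because $q-1-r>0$.

For large $\lambda$, the actual map therefore has a nearby zero at which its differential has rank $m$. At these zeros, $H_0$ tends to its old nonzero value, and $|H_{m+1}|\to\infty$ by (8) with $l=r+1$. This proves the claim.

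Now take $m=N$ and add the remaining vertices with gain zero. There is at least one, since $n-1>N$. They do not affect $H_1,\dots,H_N$. Because the old value of $H_0$ is nonzero, we can give them nonzero coordinates that make $H_0=0$. Then (6) holds for the model.

*Step 2. Passing to $\mathcal G$.* On $\mathbb R^{n-1}$, consider the systems
$$
\dot x_j=k_j\,\mathrm{sig}(y_j)^\alpha,\qquad y=(B-I)x,\qquad\text{with output }b^Tx. \tag{9}
$$
The model has this form. Take $B_{\pi(j),j}=1$ when $\pi(j)\ne i$, take $b_j=1$ when $\pi(j)=i$, and set all other entries to zero. This $B$ is nilpotent.

By the implicit function theorem, a point satisfying (6), with all $y_j\ne0$, persists under small changes of $B$, $b$ and $k$. We make all gains positive and give small positive entries to all omitted arcs of $\mathcal G$ that do not start at $i$. The spectral radius of $B$ stays below $1$.

Let $\chi_j=1$ if $i$ is a neighbor of $j$, and $\chi_j=0$ otherwise. Every vertex is reachable from $i$, so $p=(I-B)^{-1}\chi$ is positive. In the coordinates $x_j/p_j$, system (9) is the frozen system on $\mathcal G$ with $x_i=0$, gains $k_j/p_j$, and weights
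$$
a_{jl}=B_{jl}p_l,\qquad a_{ji}=\chi_j,\qquad a_{ij}=b_jp_j\qquad(j,l\ne i).
$$
Its output is $y_i$, so (6) holds on $\mathcal G$. Take $k_i$ large enough for (4). A state satisfying (4) and (6) persists for all nearby weights.

*Step 3. The dimension.* Near $\xi$, the set $\Gamma=\{H_0=\dots=H_{N-1}=0\}$ is a manifold of dimension $n-N$. Let $\mathcal M_0$ consist of the initial states that reach a small piece $\Gamma_0$ of $\Gamma$ at a time $s\in(0,s_0)$, where $s_0$ is small. Lemma 4(ii) gives $\mathcal M_0\subseteq\mathcal M$.

Along (1), the derivative of $H_{N-1}$ is $H_N+u_i\,\partial_iH_{N-1}$, which is bounded away from zero near $\xi$. By Lemma 1(i), the hitting time $s$ is therefore a Lipschitz function on $\mathcal M_0$. So is the map
$$
x^0\mapsto\big(x(s),\ s,\ x^0_i-x_i(s)\big).
$$
By Lemma 4(i), its image contains $\Gamma_0\times\{(s,z):0<s<s_0,\ |z|<c_is^q\}$. This set has dimension $n-N+2$. $\square$

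We now prove a matching upper bound on the complete digraph.

**Theorem 3.** *Fix $n\ge3$, $\alpha$ and the gains. For almost every $(a_{ij})_{i\ne j}\in(0,\infty)^{n(n-1)}$,*
$$
\mathcal M=\emptyset\quad\text{if }\alpha>\frac{n-3}{n-2},\qquad\qquad\dim\mathcal M\le n+2-N\quad\text{otherwise}.
$$

**Proof.** Consider the pairs $(\mathcal A,\xi)$ for which $\xi$ is not a consensus state and $F=F^\sigma(\xi)\ne\emptyset$. Put $i=\min F$ and $Z=Z(\xi)$.

*Step 1. The coefficients as smooth functions.* Since $N-1<q$, Lemma 2 gives
$$
x(\sigma s)-\xi_i\mathbf 1=\sum_{e\in E}X_es^e+o(s^{N-1}).
$$
Here $E$ consists of $0,1,\dots,N-1$ and the finitely many other exponents below $N-1$ that occur.

All $X_e$ lie in the space $W$ of vectors with $i$th coordinate zero, and $X_0\neq0$. By varying its $n-1$ weights, any row of $L$ can be perturbed by an arbitrary small linear functional on $W$.

For $j\in F$ and $e>0$, we have $(X_e)_j=0$. For $j\notin F$, the expansion in the proof of Lemma 2 gives
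$$
(X_e)_j=\Phi_{j,e}\Big((LX_{e'})_j:\ e'\in E,\ e_j\le e'\le e-1+e_j/q\Big)\qquad(e>0). \tag{10}
$$
Indeed, every term of $x_j-\xi_j$ has exponent $1+\alpha e_j$ plus a sum of positive differences $e'-e_j$. The function $\Phi_{j,e}$ is zero if it has no arguments, and is otherwise smooth where $(LX_{e_j})_j\ne0$. Since $e_j<q$, only exponents $e'<e$ occur in (10).

If $j\notin Z$, then $e_j=0$. In this case, for an integer $m\ge1$, the derivative of $\Phi_{j,m}$ with respect to $(LX_{m-1})_j$ is $-\sigma K_j/m\neq0$.

Call $e$ *new* if $X_e\notin\mathrm{span}\{X_{e'}:e'<e\}$, and let $E^*$ be the set of new exponents. The *type* of the pair is $(\sigma,F,Z,E,(e_j),E^*)$. There are countably many types, and the type determines the functions $\Phi_{j,e}$.

Near a given pair, start from $X_0=\xi-\xi_i\mathbf 1$, set $(X_e)_j=0$ for $j\in F$ and $e>0$, and use (10) as a recursive definition. This produces smooth $W$-valued functions $X_e(\mathcal A,\xi)$. They equal the true coefficients at all nearby pairs of the same type, and they do not depend on row $i$ of $\mathcal A$.

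*Step 2. Counting conditions.* All nearby pairs of the same type satisfy
$$
\text{(a)}\quad(LX_0)_j=0\quad(j\in Z\setminus\{i\}),\qquad\qquad\text{(b)}\quad(LX_e)_i=0\quad(e\in E^*).
$$
Varying row $i$ gives rank $|E^*|$ in (b) and leaves (a) unchanged. Varying the rows in $Z\setminus\{i\}$ gives rank $|Z|-1$ in (a). If $0,1,\dots,N-1$ are all new, the total rank is therefore at least $|F|+N-1$.

Otherwise let $m\ge1$ be the first integer that is not new. The pairs then also satisfy the smooth equation

(c) the component of $X_m$ orthogonal to $\mathrm{span}\{X_e:e\in E^*,\ e<m\}$ is zero.

Since $m-1$ is new, there is a functional $\ell$ on $W$ with $\ell(X_{m-1})=1$ and $\ell(X_e)=0$ for $e<m-1$, at the given pair. Add a small multiple of $\ell$ to a row $j\notin Z$ of $L$. By (10), no $X_e$ with $e<m$ changes. In $X_m$, only the $j$th coordinate changes, and it does so at a nonzero rate.

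These variations give rank at least $n-|Z|-|E^*|$ in (c) and leave (a) unchanged. Row $i$ affects neither (a) nor (c). The differential is thus block triangular, and its rank is at least
$$
(|Z|-1)+(n-|Z|-|E^*|)+|E^*|=n-1.
$$

*Step 3. Conclusion.* The pairs with flat set $F$ are covered by countably many manifolds of codimension at least $\min\{n-1,|F|+N-1\}$. By Remark 2, for almost every $\mathcal A$,
$$
\dim\Sigma_F\le\max\{1,\ n+1-N-|F|\}.
$$
By Remark 1, a nonempty $\Sigma_F$ must then satisfy
$$
2\le\dim\Sigma_F\le n+1-N-|F|.
$$
If $\alpha>(n-3)/(n-2)$, then $N\ge n-1$, and this is impossible. Both assertions now follow from Lemma 3. $\square$

Theorems 2 and 3 together give the second threshold.

**Corollary 1.** *On the complete digraph with $n\ge4$ agents and fixed gains, $\mathcal M=\emptyset$ for almost all weights if and only if $\alpha>(n-3)/(n-2)$. Otherwise $\dim\mathcal M=n+2-N$ for almost all weights in a nonempty open set.*

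**Remark 4.** All upper bounds above were proved for the larger set $\mathcal D$. If $x^0\notin\mathcal D$, then (3) bounds from below the fraction of any initial perturbation that survives at a time $t<T(x^0)$. Moreover, each $u_i$ is then nonzero almost everywhere on $[0,T(x^0))$, so no agent settles before the whole network does.

## 4. Examples

The first example shows that the exceptional gains in Theorem 1 cannot be ignored.

**Example 1.** Take the undirected path $1-2-3$ with unit weights and gains.

**Claim 1.** *For every $\alpha\in(0,1)$, the set $\mathcal M$ contains a neighborhood of $(1,0,-1)^T$.*

**Proof.** Since $y_1+y_3=-y_2$, the sum $u_1+u_3$ has the sign of $-y_2$. Hence $\frac{d}{dt}|y_2|\le-2|y_2|^\alpha$. Solutions starting near $(1,0,-1)^T$ reach the plane $y_2=0$ while still near that point, and then remain in the plane. By symmetry, the frozen system for $i=2$ also preserves this plane, so all $H_l$ vanish there. Lemma 4(ii) applies. $\square$

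**Example 2.** The network simulated in [5] has unit-weight arcs $1\to2$, $2\to3$, $3\to1$ and $1\to4$. Its root component is a directed cycle, which by itself never merges early. Add the unit-weight arc $4\to3$, making the whole network strongly connected.

**Claim 2.** *If $\alpha=1/3$ and $k=(1,2,1,1)$, then $\mathcal M$ has nonempty interior. If $\alpha=3/4$, then $\mathcal M=\emptyset$ for almost all gains.*

**Proof.** For the first assertion, take $\xi=(8,9,9/2,0)^T$. Then
$$
y=(-7/2,-1,0,8)^T,\qquad u=\big(-(7/2)^{1/3},-2,0,2\big)^T.
$$
Thus $Z(\xi)=\{3\}$ and $w_3=0$. Since $K_2=2/3$ and $K_4=1/12$,
$$
g_3=K_2(u_1-u_2)+K_4(u_1-u_4)=\tfrac76-\tfrac34(7/2)^{1/3}\ne0.
$$
Step 3 of the proof of Theorem 1 applies. The second assertion is Theorem 1(ii) with $n=4$. $\square$

## 5. Conclusion

A fractional-power consensus protocol can lose backward uniqueness strictly before it settles. On every strongly connected digraph with at least four agents, other than a directed cycle, the exponent $1/2$ separates loss on an open set from loss on at most a null set, for almost all gains. On each such digraph, early merging persists for an open set of weights up to the exponent $(n-3)/(n-2)$. We proved this second threshold optimal for complete digraphs and for all these digraphs on four vertices. Its optimality on larger sparse digraphs, and the case of unequal exponents, remain open.
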